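# Adaptive Tracking Control with Binary-Valued Observations under Martingale Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive tracking of bounded references for stable minimum-phase linear systems, started at rest, whose noisy output is seen only through a binary sensor. The thresholds are given, deterministic, bounded, and bounded away from zero. Existing controllers for general references are built from the noise distribution. Here the noise is only a martingale difference sequence with a bounded conditional moment of order $\alpha>1$, so its law is unknown and may change at every step. We construct one randomized controller whose average tracking error tends to zero almost surely, without knowledge of the plant, its orders, or $\alpha$. For every deterministic reference of positive average power, we show that the minimax expected regret has order $\sqrt n$ if $\alpha>4$, $\sqrt{n\log n}$ if $\alpha=4$, and $n^{(\alpha+2)/(3\alpha)}$ if $\alpha<4$. The controller attains these orders, except for a factor $(\log\log n)^2$ when $\alpha<4$ is unknown. For a constant threshold and set-point, a known horizon, and i.i.d. noise with more than four moments, we also determine the exact local minimax constant at every noise law with a continuous positive density.

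## 1. Introduction

A binary sensor reports only whether a noisy signal exceeds a threshold. Limit switches, exhaust oxygen sensors and one-bit converters are of this kind. Their thresholds are often fixed by the hardware, so a controller may have to hold the output far from the level at which its sensor switches.

Identification from such data has been studied extensively since the work of Wang, Zhang and Yin [1]. Recursive algorithms are now available under weak excitation [2] and with asymptotic efficiency [3]. Adaptive tracking was first treated for systems with one unknown gain [4] and for finite impulse responses with periodic references [5]. Zhang and Guo [6] then considered general stable minimum-phase systems and arbitrary bounded references. They give an almost sure bound on the accumulated squared tracking error, or regret, whose exponent can be brought arbitrarily close to $1/2$.

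All of these controllers use a known noise distribution to convert frequencies of ones into output values. A parametrized noise law can be identified together with the plant in open loop [7], and stochastic approximation can regulate to a set-point if the threshold is placed accordingly [8]. Neither method tracks a general reference with a given sensor.

The classical theory with exact outputs asks much less of the noise. The self-tuning regulator of Åström and Wittenmark [9] is stable and optimal when the noise is a martingale difference sequence satisfying moment conditions [10], and its regret obeys a logarithm law with an explicit constant [11]. The basic question is whether a binary sensor supports adaptive tracking under this noise model, and at what cost.

There are two obstacles. First, there is no fixed noise law to learn: two observations made at the same output level need not have the same distribution. Second, the only known feature of the noise is its mean. The mean depends on the tails, and the sensor sees the tails only when the output is driven far from the reference.

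We answer the question for deterministic thresholds that are bounded and bounded away from zero.

1. One randomized controller is asymptotically optimal for every stable minimum-phase plant, every bounded reference, and every martingale noise with a bounded conditional moment of some order $\alpha>1$ (Theorem 2). This is impossible with zero thresholds, and impossible without randomization (Remarks 1 and 2).
2. The minimax regret changes order at the *fourth* moment (Theorems 2 and 3). With a bounded conditional variance, for example, its order is $n^{2/3}$. The lower bound holds for every deterministic reference of positive power, however exciting.
3. For set-point regulation over a known horizon, with a constant threshold and i.i.d. noise with more than four moments, there is a square-root law with an explicit constant. The constant is attained without knowing the plant or the noise law. It cannot be improved near any law with a continuous positive density (Theorem 4).

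Several of our tools come from other fields. Dividing a binary response by the density of a randomized regressor is Lewbel's special regressor method [12], whose sensitivity to tails was studied by Khan and Tamer [13]. Randomized queries on dyadic regions are used for one-bit mean estimation by Lau and Scarlett [14], [15], where the samples are i.i.d. and all queries have the same cost. Theorem 4 uses the Spearman–Kärber estimator with a Neyman-type allocation, as in the survey designs of [16]. The lower bounds use the van Trees inequality [17] to weigh information against cost, as in [18].

Section 2 formulates the problem. Section 3 presents the algorithms and theorems, and Section 4 proves them. Section 5 gives an example and Section 6 concludes. Two martingale inequalities are collected in the Appendix.

**Notations.** For a power series $f(z)=\sum_{i\ge0}f_iz^i$, put $\|f\|_1=\sum|f_i|$ and $|f|_*=\sum2^{-i}|f_i|$, so that $|Pf|_*\le\|P\|_1|f|_*$. We write $I(\cdot)$ for an indicator and set $\operatorname{sgn}0=1$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the plant and on the constants in the assumptions, but not on $n$ or on the indices $j,D,l$ below.

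## 2. Problem formulation

Consider the system of [6],

$$
A(z)y_{k+1}=B(z)u_k,\qquad s_{k+1}=I(y_{k+1}+w_{k+1}>c_k),\qquad k\ge0, \tag{1}
$$

started at rest. Here $A(z)=1+a_1z+\cdots$ and $B(z)=b_1+b_2z+\cdots$ are polynomials in the backward shift, with unknown degrees and coefficients. Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1.** $A(z)B(z)\ne0$ for $|z|\le1$.

**Assumption 2.** The reference $y^*_{k+1}$ is $\mathcal F_k$-measurable, is revealed at time $k$, and satisfies $|y^*_{k+1}|\le Y$ for a constant $Y$.

**Assumption 3.** The thresholds are known and deterministic, with $0<c_-\le|c_k|\le c_+$.

**Assumption 4.** The noise is adapted, and for constants $\alpha>1$ and $W>0$,

$$
\mathbb E[w_{k+1}\mid\mathcal F_k]=0,\qquad \mathbb E[|w_{k+1}|^\alpha\mid\mathcal F_k]\le W^\alpha\quad\text{a.s.} \tag{2}
$$

A controller chooses $u_k$ from $s_1,\dots,s_k$, the revealed references, and random numbers $\omega_0,\dots,\omega_k$. Each $\omega_k$ is uniform on $[0,1]$, is $\mathcal F_{k+1}$-measurable, and is independent of $\sigma(\mathcal F_k,w_{k+1})$. Thus the conditional law of the noise may depend on all earlier inputs and observations. It need not have a density or a variance.

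The regret is

$$
R_n=\sum_{k=1}^n(y_k-y_k^*)^2 .
$$

A controller is *asymptotically optimal* if $R_n/n\to0$ a.s. A deterministic reference has *positive power* if $\liminf n^{-1}\sum_{k\le n}(y_k^*)^2>0$. The next two remarks concern such references.

**Remark 1.** The thresholds cannot all be zero. If $c_k\equiv0$, doubling both $B$ and the noise leaves every observation unchanged and doubles the output. No controller is asymptotically optimal for both systems. A known noise law, as in [6], removes this ambiguity.

**Remark 2.** Randomization is necessary, even for bounded noise. Run a deterministic controller on (1) with i.i.d. noise uniform on $[-2c_+,2c_+]$. Set

$$
p_k=\mathbb P(s_{k+1}=1\mid\mathcal F_k),\qquad t_k=c_k-2y_{k+1},\qquad w'_{k+1}=16c_+(s_{k+1}-p_k).
$$

Then $w'$ is a bounded martingale difference sequence. Also $s_{k+1}=I(2w_{k+1}-c_k>t_k)$, where $t_k$ is $\mathcal F_k$-measurable and $|2w_{k+1}-c_k|\le5c_+$. Hence $p_k\le5/8$ when $t_k\ge0$, and $p_k\ge3/8$ when $t_k<0$. In both cases $I(w'_{k+1}>t_k)=s_{k+1}$. The system with $2B$ and noise $w'$ therefore produces the same observations and twice the output.

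Write

$$
G=\frac BA,\qquad \kappa=\frac1{b_1},\qquad g=\kappa G=1+\sum_{i\ge1}g_iz^i,\qquad H=\frac1G=\frac\kappa g .
$$

The coefficients of $g$ and $H$ decay exponentially. With $y_k^*=0$ for $k\le0$, the bounded input $u_k^0=H(z)y^*_{k+1}$ tracks exactly, and

$$
R_n\le\|G\|_1^2\sum_{k<n}(u_k-u_k^0)^2. \tag{3}
$$

For uniform statements, let $\mathcal P_K$ be the set of plants for which both degrees and the four norms $\|A\|_1$, $\|B\|_1$, $\|1/A\|_1$, $\|1/B\|_1$ are at most $K$. These sets are compact, so the exponential decay is uniform on each of them. Their union consists of all plants satisfying Assumption 1.

## 3. Main results

The rates that govern the problem are

$$
r_\alpha(n)=\begin{cases}\sqrt n,&\alpha>4,\\ \sqrt{n\log n},&\alpha=4,\\ n^{\frac{\alpha+2}{3\alpha}},&1\le\alpha<4,\end{cases}
\qquad
\bar r_\alpha(n)=\begin{cases}r_\alpha(n),&\alpha\ge4,\\ r_\alpha(n)(\log\log n)^2,&\alpha<4.\end{cases}
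$$

### 3.1 Adaptive parameter estimation

Suppose that $u_k=\eta_k+X$, where $\eta_k$ is a random sign and $X$ is a random probe. Then $s_{k+1}=1$ exactly when $b_1(X-\xi)>0$, where

$$
\xi=\kappa(c_k-w_{k+1})-\eta_k-\sum_{i\ge1}g_iu_{k-i}. \tag{4}
$$

Let $X$ be independent of $\xi$, with a symmetric density $\psi$ that is positive on $[-L,L]$ and zero elsewhere. With $\sigma=\operatorname{sgn}b_1$, put

$$
Z=\frac{\operatorname{sgn}X-\sigma(2s_{k+1}-1)}{2\psi(X)}. \tag{5}
$$

Almost surely, $Z=\operatorname{sgn}(\xi)/\psi(X)$ if $X$ lies between $0$ and $\xi$, and $Z=0$ otherwise. Therefore

$$
\mathbb E[Z\mid\xi]=\operatorname{sgn}(\xi)\min\{|\xi|,L\},\qquad 
\mathbb E[Z^2\mid\xi]=\int_0^{\min\{|\xi|,L\}}\frac{dx}{\psi(x)}. \tag{6}
$$

Up to truncation, one bit thus gives an unbiased linear measurement of $\kappa,g_1,g_2,\dots$, whatever the current noise law.

For an integer $D\ge1$ we use the following density on $[-2^D,2^D]$. For $1\le i\le D$, let

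$$
\psi_D(x)=\beta_i8^{-i}\quad\text{on }2^{i-1}<|x|\le2^i,\qquad
\beta_i=\frac13\Big(\frac1{i^2}+\frac1D+\frac1{(D+1-i)^2}\Big). \tag{7}
$$

The $i$th shell has mass $\beta_i4^{-i}\le4^{-i}$. The remaining mass is spread uniformly over $[-1,1]$, where consequently $\psi_D\ge1/3$. Note that $\mathbb EX^2\le1+\sum\beta_i<3$. The three terms of $\beta_i$ serve the cases $\alpha>4$, $\alpha=4$ and $\alpha<4$.

**Algorithm 1 (with index $j\ge1$).** Perform rounds $D=\lceil j/4\rceil,\lceil j/4\rceil+1,\dots$ until one is accepted. In round $D$, put $L=2^D$ and $m=2^j4^D$. All signs $\eta_k$ and probes are drawn independently at the time they are used, and the signs are fair.

1. Apply $u_k=\eta_k$ for $j$ steps.
2. For $l=1,\dots,m$, call the current time $t_l$, draw $X_l\sim\psi_D$ and apply $u_{t_l}=\eta_{t_l}+X_l$. Then apply $u_k=\eta_k$ for $\lceil|X_l|\rceil$ steps.
3. Put $\hat\sigma=\operatorname{sgn}\sum_l\operatorname{sgn}(X_l)(2s_{t_l+1}-1)$. Compute $\hat Z_l$ from (5), with $\hat\sigma$ in place of $\sigma$.
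4. Accept the round if $\sum_l\hat Z_l^2\le L^6$. In that case return

$$
\hat\kappa=\frac1m\sum_l\frac{\hat Z_l}{c_{t_l}},\qquad 
\hat g(z)=1-\sum_{h=1}^j\Big(\frac1m\sum_l\hat Z_l\eta_{t_l-h}\Big)z^h .
$$

The algorithm will be started at a time $t$ for which

$$
|u_{t-i}|\le i\qquad\text{for all }i\ge1. \tag{8}
$$

The waits in step 2 then ensure (8) at every probe time. Write $\mathcal E_j=|\hat\kappa-\kappa|+|\hat g-g|_*$ for the estimation error.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, and start Algorithm 1 at a finite stopping time satisfying (8). Then it terminates almost surely, and*

$$
\mathbb E\sum_k(1+u_k^2)\le Cr_\alpha(8^j),\qquad 8^j\|\mathcal E_j\|_{L^4}^2\le C\bar r_\alpha(8^j), \tag{9}
$$

*where the sum is over all steps of the algorithm. If $\alpha<4$ and the first round is taken to be $D=\lceil j/\alpha\rceil$, then $\bar r_\alpha$ can be replaced by $r_\alpha$. The constants are uniform on each $\mathcal P_K$.*

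**Remark 3.** The test in step 4 controls both the variance and the truncation bias. It controls the bias because, by (6), noise beyond the probing range makes $Z^2$ large on average. The test uses the same data as the estimate, so it remains valid when the noise law changes.

### 3.2 Adaptive tracking control

#### 3.2.1 Main ideas

The controller alternates between Algorithm 1 and much longer periods in which the reference is filtered through an estimate of $H$. We do not invert $\hat g$ directly, since the errors in its $j$ coefficients would accumulate. We fit a rational model of the lowest adequate complexity instead. This keeps the error in $H$ of the same order as $\mathcal E_j$, and requires neither known orders nor coprimeness.

#### 3.2.2 Adaptive controller

For an integer $d\ge1$, let $\mathcal M_d$ be the compact set of polynomial pairs $(P,Q)$ such that $P(0)=Q(0)=1$ and

$$
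\max\{\deg P,\ \deg Q,\ \|P\|_1,\ \|Q\|_1,\ \|1/Q\|_1\}\le d .
$$

Stage $j=1,2,\dots$ of the controller has four steps.

1. Run Algorithm 1 with index $j$.
2. Take the least $d\le j$ with $\min_{\mathcal M_d}|P\hat g-Q|_*\le1/j$, or $d=j$ if there is none. Let $(P,Q)$ be the lexicographically first minimizer in $\mathcal M_d$, and put $\hat H_j=\hat\kappa P/Q$.
3. For $8^j$ steps apply $u_k=\hat H_j(z)y^*_{k+1}$, with the filter acting on the whole past reference.
4. Apply zero input for $\lceil\max|u_k|\rceil$ steps, the maximum being over step 3.

Step 4 restores (8). The controller uses none of $A,B,Y,\alpha,W$.

**Theorem 2.** *Under Assumptions 1–4, this controller is asymptotically optimal and $\sum_{k<n}u_k^2=O(n)$ a.s. Moreover, for $n\ge8$ and every $\varepsilon>0$,*

$$
\mathbb ER_n\le C\bar r_\alpha(n),\qquad R_n=o\big(\bar r_\alpha(n)\log^{1+\varepsilon}n\big)\quad\text{a.s.} \tag{10}
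$$

*If $\alpha<4$ is known and the rounds start at $D=\lceil j/\alpha\rceil$, then $\bar r_\alpha$ can be replaced by $r_\alpha$. If step 2 uses the fixed value $d=K^2$, then (10) holds on $\mathcal P_K$ with a constant depending only on $K,Y,c_\pm,\alpha,W$.*

### 3.3 Optimality of the regret

The next theorem shows that the rates cannot be improved, even when the plant is known up to a gain close to one.

**Theorem 3.** *Fix a plant $G$ and thresholds satisfying Assumptions 1 and 3, a bounded deterministic reference of positive power, and numbers $\alpha\ge1$, $W>0$, $\varepsilon>0$. There is $C$ such that the following holds for all large $n$. For every controller, even one that knows all these data and $n$, there are $\lambda$ with $|\lambda-1|\le\varepsilon$ and independent noise satisfying (2) for which the plant $\lambda G$ has*

$$
\mathbb ER_n\ge r_\alpha(n)/C .
$$

*If the threshold is constant, the noise can be taken i.i.d.*

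Consequently, for $K\ge2$, $\alpha>1$ and any such reference, the minimax expected regret over $\mathcal P_K$ and the noise class (2) has exact order $r_\alpha(n)$. At $\alpha=1$ it is linear in $n$.

We next find the constant for set-point regulation. Let $c_k\equiv c\ne0$ and $y_k^*\equiv y^*\ne0$, and let the noise be i.i.d. with mean zero and distribution function $F$. Define

$$
\Gamma(F)=2\Big|\frac{y^*}c\Big|\int_{\mathbb R}|c-y^*-x|\sqrt{F(x)(1-F(x))}\,dx. \tag{11}
$$

Let $\mathcal C_K$ be the set of pairs (plant, $F$) with the plant in $\mathcal P_K$ and $\|w_1\|_{L^{4+1/K}}\le K$.

**Theorem 4.** *In this setting the following hold.*

*(i) There are deterministic controllers, one for each horizon $n$ and depending only on $n,c,y^*$, such that for every $K$,*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal C_K}\Big(\frac{\mathbb ER_n}{\sqrt n}-\Gamma(F)\Big)\le0 .
$$

*(ii) Let $G$ satisfy Assumption 1. Let $F$ have a moment of order $\alpha>4$ and a density that is continuous and positive on $\{0<F<1\}$. For $0<\varepsilon\le1/2$, let $\mathcal U_\varepsilon$ consist of the pairs $(\lambda G,F')$ with $|\lambda-1|\le\varepsilon$ and $F'$ a zero-mean law within distance $\varepsilon$ of $F$ in the Wasserstein metric of order $\alpha$. Then, for any controllers,*

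$$
\liminf_{n\to\infty}\ \sup_{\mathcal U_\varepsilon}\frac{\mathbb ER_n}{\sqrt n}\ge\Gamma(F).
$$

Since $\Gamma$ is continuous on each $\mathcal C_K$, the minimax regret over $\mathcal U_\varepsilon$ is $(\Gamma(F)+o(1))\sqrt n$ as $n\to\infty$ and then $\varepsilon\to0$. The constant does not depend on the plant.

## 4. Proof of main results

### 4.1 Proof of Theorem 1

Fix a round $D$ that starts at time $\tau$. In Lemmas 1 and 2, all probabilities are conditional on $\mathcal F_\tau$.

Let $\xi_l$ and $Z_l$ be given by (4) and (5) at time $t_l$, with the true sign $\sigma$. Write $\mathbb E_l$ and $\mathbb P_l$ for conditioning on $\mathcal H_l=\mathcal F_{t_l}\vee\sigma(\eta_{t_l})$. The probe $X_l$ is independent of $(\mathcal H_l,\xi_l)$. By (2) and (8),

$$
\bar\xi_l:=\mathbb E_l\xi_l=\kappa c_{t_l}-\eta_{t_l}-\sum_{i\ge1}g_iu_{t_l-i},\qquad \mathbb E_l|\xi_l|^\alpha\le C. \tag{12}
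$$

Put $p_l=\mathbb P_l(|\xi_l|>L)$. Let $v(D)$ equal $1$, $D$ or $2^{(4-\alpha)D}$ according as $\alpha>4$, $\alpha=4$ or $\alpha<4$.

**Lemma 1.** *We have $|Z_l|,|\hat Z_l|\le3L^3$, and*

$$
|\mathbb E_lZ_l-\bar\xi_l|\le Cp_l^{1-1/\alpha},\qquad 
\tfrac12p_lL^4\le\mathbb E_lZ_l^2\le Cv(D),\qquad 
\mathbb P(\hat\sigma\ne\sigma)\le Ce^{-m/C}.
$$

*Proof.* On the $i$th shell, $1/\psi_D\le3\cdot8^i(D+1-i)^2\le3\cdot8^D$. On $[-1,1]$, $1/\psi_D\le3$. This bounds $Z_l$ and $\hat Z_l$.

By (6), the bias is at most $\mathbb E_l[|\xi_l|I(|\xi_l|>L)]$, to which we apply Hölder's inequality. The outermost shell contributes at least $2^{D-1}8^D=L^4/2$ to the integral in (6) when $|\xi_l|>L$. This gives the lower bound on the second moment.

For the upper bound, (6) gives

$$
\mathbb E_lZ_l^2\le3+\sum_{i=1}^D\frac{16^i}{\beta_i}\,\mathbb P_l(|\xi_l|>2^{i-1}).
$$

The probability is at most $C2^{-\alpha i}$. For $\alpha>4$ use $1/\beta_i\le3i^2$, and for $\alpha<4$ use $1/\beta_i\le3(D+1-i)^2$. For $\alpha=4$ use $1/\beta_i\le3D$ together with $\sum_i16^iI(|\xi|>2^{i-1})\le C\xi^4$. Each case gives $Cv(D)$.

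Finally, the symmetry of $X_l$ gives

$$
\mathbb E_l[\sigma\operatorname{sgn}(X_l)(2s_{t_l+1}-1)]=\mathbb P_l(|X_l|>|\xi_l|).
$$

By (12), there is a constant integer $i_0\ge1$ with $\mathbb P_l(|\xi_l|\le2^{i_0})\ge1/2$. If $D>i_0$, the mass of shell $i_0+1$ is bounded below independently of $D$. The displayed mean is then at least $1/C$, and Lemma 5 in the Appendix bounds $\mathbb P(\hat\sigma\ne\sigma)$. If $D\le i_0$, then $m$ is bounded because $j\le4D$, and it suffices to enlarge $C$. ∎

**Lemma 2.** *There are nonnegative random variables $U_D,V_D$ with $\mathbb EU_D^4\le C$ and $\mathbb P(V_D>x)\le2e^{-x/18}$ for $x\ge0$, such that if round $D$ is accepted,*

$$
\mathcal E_j\le2^{D-j}U_D+C2^{-j(1-1/\alpha)}(1+V_D). \tag{13}
$$

*Proof.* Put $\delta=L^3/m=2^{D-j}$. Since $D\ge j/4$, both $m^{-1/2}$ and $2^{-j}$ are at most $\delta$. Define

$$
z_l=Z_l/L^3,\qquad \mathcal A=\Big\{\sum_lz_l^2\le1\Big\},\qquad V_D=I(\mathcal A)\sum_l\mathbb E_lz_l^2 .
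$$

Lemma 6 in the Appendix gives the tail bound for $V_D$. When $\hat\sigma=\sigma$, acceptance is equivalent to $\mathcal A$.

Consider the weights $\chi_l=c_-/c_{t_l}$ with target $T=c_-\kappa$, or the weights $\chi_l=-\eta_{t_l-h}$ with target $T=g_h$, where $1\le h\le j$. In either case $\chi_l$ is $\mathcal H_l$-measurable and $|\chi_l|\le1$. Decompose

$$
\frac1m\sum_l\chi_lZ_l-T=\delta\sum_l\chi_l(z_l-\mathbb E_lz_l)+\frac1m\sum_l\chi_l(\mathbb E_lZ_l-\bar\xi_l)+\Big(\frac1m\sum_l\chi_l\bar\xi_l-T\Big). \tag{14}
$$

*The first term.* By Lemma 6, its product with $I(\mathcal A)$ has $L^4$ norm at most $C\delta$.

*The second term.* On $\mathcal A$, Lemma 1 gives

$$
\frac1m\sum_lp_l\le\frac{2L^2V_D}m=2^{1-j}V_D .
$$

By Lemma 1 and concavity, the second term is then at most $C(2^{-j}V_D)^{1-1/\alpha}$ in absolute value.

*The third term.* Let $\tilde\eta_k=\eta_k$ for $k\ge\tau$ and $\tilde\eta_k=0$ otherwise. Let $\tilde X_{t_l}=X_l$, and $\tilde X_k=0$ at all other times. Then

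$$
\bar\xi_l=\kappa c_{t_l}-\sum_{i\ge0}g_i\tilde\eta_{t_l-i}-\sum_{i\ge1}g_i\tilde X_{t_l-i}-e_l ,
$$

where $e_l$ is the contribution of inputs before $\tau$. By (8), $\sum_l|e_l|\le\sum_ii^2|g_i|$. The waits ensure $|\tilde X_{t_l-i}|\le i$.

Multiply by $\chi_l$ and sum over $l$. One term equals $mT$: the threshold term for the first choice of weights, and the term with $\tilde\eta_{t_l-h}$ for the second. Apart from the $e_l$, what remains are multiples of sums of the forms

$$
\sum_l\chi_lc_{t_l},\qquad \sum_l\chi_l\tilde\eta_{t_l-i},\qquad \sum_l\chi_l\tilde X_{t_l-i}.
$$

Condition on $|X_1|,\dots,|X_m|$. This fixes the times $t_l$, while the $\eta_k$ and the signs of the probes remain independent and fair. In each remaining sum, every nonzero summand contains, to the first power, a sign that occurs in no earlier summand. For a product $\eta_{t_l-h}\eta_{t_l-i}$ with $i\ne h$, this is the later of the two signs. Each sum is therefore a martingale with increments bounded by $C(1+i)$. By Lemma 5 and $\sum(1+i)|g_i|<\infty$, the third term has $L^4$ norm at most $Cm^{-1/2}\le C\delta$.

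Now add the bounds for $\kappa$ and for the $g_h$, the latter with weights $2^{-h}$. The omitted coefficients contribute $\sum_{h>j}2^{-h}|g_h|\le C\delta$. This proves (13) when $\hat\sigma=\sigma$.

When $\hat\sigma\ne\sigma$, we have $\mathcal E_j\le CL^3=Cm\delta$. Add $CmI(\hat\sigma\ne\sigma)$ to $U_D$. By Lemma 1, its fourth moment stays bounded. ∎

*Proof of Theorem 1.* By Markov's inequality and Lemma 1, the conditional probability of rejecting round $D$ is at most

$$
C2^j16^{-D}v(D)+Ce^{-m/C}.
$$

Let $D^*$ be the ceiling of $j/4+C_0$, of $(j+\log_2j)/4+C_0$, or of $j/\alpha+C_0$, according as $\alpha>4$, $\alpha=4$ or $\alpha<4$. For a large constant $C_0$, the rejection probability is at most $1/32$ whenever $D\ge D^*$. Hence the event $\mathcal B_D$ that round $D$ is performed satisfies

$$
\mathbb P(\mathcal B_D)\le32^{-(D-D^*)_+},\qquad\text{and}\qquad 2^j4^{D^*}\le Cr_\alpha(8^j). \tag{15}
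$$

This proves termination. A round contributes at most $C(j+\sum_l(1+X_l^2))$ to $\sum(1+u_k^2)$, which has conditional mean at most $Cm$. Summing with (15) gives the first bound in (9).

For the second bound, Lemma 2 and (15) give

$$
\Big\|\sum_DI(\mathcal B_D)2^{D-j}U_D\Big\|_{L^4}\le C\sum_D\mathbb P(\mathcal B_D)^{1/4}2^{D-j}\le C2^{D^*-j}.
$$

Let $N$ be the number of rounds, and let $V$ be the largest $V_D$ among them. A union bound gives $\mathbb P(V>x)\le2e^{-x/18}\,\mathbb EN$, so $\|V\|_{L^4}\le C\log(2+\mathbb EN)$. Therefore

$$
8^j\|\mathcal E_j\|_{L^4}^2\le C2^j4^{D^*}+C2^{j(1+2/\alpha)}\log^2(2+\mathbb EN).
$$

By (15), $\mathbb EN\le Cj$, so the right side is at most $C\bar r_\alpha(8^j)$ in all three cases. If $\alpha<4$ and the rounds start at $\lceil j/\alpha\rceil$, then $\mathbb EN\le C$, which gives $Cr_\alpha(8^j)$. The plant entered only through upper bounds on $|\kappa|$ and $\sum i^2|g_i|$, and these are uniform on $\mathcal P_K$. ∎

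### 4.2 Proof of Theorem 2

**Lemma 3.** *We have $\|\hat H_j-H\|_1\le C(\mathcal E_j+j^4\mathcal E_j^2+2^{-j})$. With the fixed value $d=K^2$, we have $\|\hat H_j-H\|_1\le C\mathcal E_j$ uniformly on $\mathcal P_K$.*

*Proof.* Suppose first that the selected set $\mathcal M_d$ contains an exact pair, meaning $(P_0,Q_0)$ with $P_0g=Q_0$. The minimizer then satisfies

$$
|P\hat g-Q|_*\le|P_0(\hat g-g)|_*\le d\mathcal E_j,
$$

so $|Pg-Q|_*\le2d\mathcal E_j$. The series $P_0(Pg-Q)=PQ_0-P_0Q$ is a polynomial of degree at most $2d$. Its $\|\cdot\|_1$ norm is therefore at most $4^d\cdot2d^2\mathcal E_j$. Dividing by $QQ_0$ gives

$$
\|P/Q-1/g\|_1\le2d^44^d\mathcal E_j,\qquad \|\hat H_j-H\|_1\le(d^2+2|\kappa|d^44^d)\mathcal E_j. \tag{16}
$$

For a plant in $\mathcal P_K$, the exact pair $(A,\kappa B)$ lies in $\mathcal M_{K^2}$. This proves the second assertion.

For the first assertion, let $d_0$ be the least $d$ for which $\mathcal M_d$ contains an exact pair. If $d_0>1$, compactness gives $\min_{\mathcal M_{d_0-1}}|Pg-Q|_*>0$. Replacing $g$ by $\hat g$ changes the minimum over $\mathcal M_d$ by at most $d\mathcal E_j$. Hence there is $j_0$ such that step 2 selects $d_0$ whenever $j\ge j_0$ and $\mathcal E_j\le1/(jd_0)$. In that case (16) applies.

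In all other cases use $\|\hat H_j-H\|_1\le Cj^2(1+\mathcal E_j)$. This is at most $Cj^4\mathcal E_j^2$ if $\mathcal E_j>1/(jd_0)$, and at most $C(2^{-j}+\mathcal E_j)$ if $j<j_0$. ∎

*Proof of Theorem 2.* Since $\alpha>1$, the bound on $\|\mathcal E_j\|_{L^4}$ in (9) decays exponentially in $j$. Lemma 3 therefore gives

$$
8^j\,\mathbb E\|\hat H_j-H\|_1^2\le C\bar r_\alpha(8^j).
$$

Let $S_j$ be the sum of $(u_k-u_k^0)^2$ over stage $j$. Because $u^0$ is bounded, the contribution of step 1 is controlled by (9). Step 3 contributes at most $8^jY^2\|\hat H_j-H\|_1^2$, and step 4 at most $C(1+\|\hat H_j\|_1)$. Thus $\mathbb ES_j\le C\bar r_\alpha(8^j)$.

The times $k<n$ all lie in stages $j\le\lceil\log_8n\rceil$. Summing over these stages and using (3) proves the bound on $\mathbb ER_n$.

The series $\sum_jS_j/(j^{1+\varepsilon}\bar r_\alpha(8^j))$ has finite mean, so its terms tend to zero a.s. Summing over stages again gives

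$$
\sum_{k<n}(u_k-u_k^0)^2=o\big(\bar r_\alpha(n)\log^{1+\varepsilon}n\big)=o(n)\quad\text{a.s.}
$$

This proves the almost sure assertions. The two variants follow from the corresponding variants of Theorem 1 and Lemma 3. ∎

### 4.3 Proof of Theorem 3

We construct systems in which the gain can be learned only by estimating the mean of an unknown distribution.

Let $J_i$ be finitely many disjoint bounded open intervals. Let $\varphi_i$ be continuous, with $0\le\varphi_i\le1$ and $\varphi_i=0$ outside $J_i$, and put $h_i=\int\varphi_i$. Suppose that

$$
\Psi_\theta=\Psi_0+\sum_i\theta_i\varphi_i,\qquad|\theta_i|\le\rho_i,
$$

are continuous distribution functions whose means $\mu_\theta=\mu_0-\sum\theta_ih_i$ lie in $[\mu_-,\mu_+]\subset(0,\infty)$. *System $\theta$* has plant $G/\mu_\theta$ and zero-mean noise

$$
w_{k+1}=c_k(1-\zeta_{k+1}/\mu_\theta),\qquad \zeta_k\text{ i.i.d. with law }\Psi_\theta. \tag{17}
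$$

**Lemma 4.** *Let the reference be deterministic and bounded by $Y$. Suppose that $v_i,d_i>0$ satisfy, for all $q\in J_i$, all $k$ and all $\theta$,*

$$
\Psi_\theta(q)(1-\Psi_\theta(q))\ge v_i,\qquad 
\Big(\frac{c_kq}{\mu_\theta}-y^*_{k+1}\Big)^2\ge d_i^2+Y^2\Big(1-\frac{\mu_-}{\mu_+}\Big)^2. \tag{18}
$$

*Put $\Lambda_n=\mu_+^{-2}\sum_{k=1}^n(y_k^*)^2$. Then every controller satisfies*

$$
\sup_\theta\mathbb E_\theta R_n\ge\sum_i\Big(2d_ih_i\sqrt{\Lambda_nv_i}-\frac{\pi^2d_i^2v_i}{\rho_i^2}\Big). \tag{19}
$$

*Proof.* Put $q_k=(G(z)u_k)/c_k$. This is a function of the earlier observations and the random numbers, and the function does not depend on $\theta$. In system $\theta$ we have $y_{k+1}=c_kq_k/\mu_\theta$, and $s_{k+1}$ reveals exactly whether $\zeta_{k+1}<q_k$. The likelihood of the first $n$ observations, given the random numbers, is thus a product of factors $\Psi_\theta(q_k)$ and $1-\Psi_\theta(q_k)$.

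Give the $\theta_i$ independent prior densities $\rho_i^{-1}\cos^2(\pi\theta_i/(2\rho_i))$, and let $\mathbb E$ include the prior. Let $n_i$ be the expected number of $k<n$ with $q_k\in J_i$. Let $T_i$ be the derivative in $\theta_i$ of the logarithm of prior times likelihood.

The likelihood scores are martingales, each observation involves at most one $\theta_i$, and the prior scores are independent with mean zero. Hence the $T_i$ are orthogonal, and

$$
\mathbb ET_i^2\le\mathcal I_i:=\frac{n_i}{v_i}+\frac{\pi^2}{\rho_i^2}.
$$

For any bounded statistic $\hat\mu$, integration by parts gives $\mathbb E[(\hat\mu-\mu_\theta)T_i]=-h_i$. Bessel's inequality now yields the van Trees bound

$$
\mathbb E(\hat\mu-\mu_\theta)^2\ge\sum_ih_i^2/\mathcal I_i. \tag{20}
$$

Let $\hat\mu_k$ be the projection of $c_kq_k/y^*_{k+1}$ onto $[\mu_-,\mu_+]$, with $\hat\mu_k=\mu_-$ if $y^*_{k+1}=0$. Then

$$
(y_{k+1}-y^*_{k+1})^2\ge\Big(\frac{y^*_{k+1}}{\mu_+}\Big)^2(\hat\mu_k-\mu_\theta)^2+\sum_id_i^2I(q_k\in J_i).
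$$

If $q_k$ lies in no $J_i$, this holds because projection reduces the distance to $\mu_\theta$. Otherwise it follows from (18). Summing over $k$ and applying (20),

$$
\mathbb ER_n\ge\sum_i\Big(\frac{\Lambda_nh_i^2}{\mathcal I_i}+d_i^2v_i\mathcal I_i-\frac{\pi^2d_i^2v_i}{\rho_i^2}\Big).
$$

The arithmetic–geometric mean inequality gives (19). ∎

*Proof of Theorem 3.* Fix a small $\varepsilon_0>0$ and a large integer $i_0$. For a finite set of integers $i\ge i_0$, take masses $p_i>0$ with $\sum p_i2^{\alpha i}\le\varepsilon_0$. Let $\Psi_0$ be the mixture that gives weight $p_i$ to the uniform law on $[2^i,3\cdot2^i]$, and the remaining weight to $\mathcal N(1,\varepsilon_0^2)$.

Let $\varphi_i$ be the symmetric tent of height one on $J_i=(2^i,2^{i+1})$, so that $h_i=2^{i-1}$. Put $\rho_i=p_i/4$. Then $|\theta_i\varphi_i'|\le p_i2^{-i-1}$, so the perturbation only redistributes the mass of the $i$th uniform component within $J_i$. In particular, $\Psi_\theta$ is a distribution function, and

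$$
|\mu_\theta-1|\le3\varepsilon_0,\qquad \mathbb E_\theta|\zeta_1-1|^\alpha\le C\varepsilon_0 .
$$

For small $\varepsilon_0$, the noise (17) therefore satisfies (2), the gain $\lambda=1/\mu_\theta$ is within $\varepsilon$ of one, and we may take $[\mu_-,\mu_+]=[1/2,2]$.

On $J_i$ we have $\Psi_\theta\ge1/4$ and $1-\Psi_\theta\ge p_i/2$. Thus (18) holds with $v_i=p_i/8$ and, if $i_0$ is large, with $d_i=c_-2^{i-2}$. For large $n$, (19) becomes

$$
\sup_\theta\mathbb E_\theta R_n\ge\sum_i4^i\Big(\frac{\sqrt{np_i}}{C_1}-\frac{C_1}{p_i}\Big),
$$

with $C_1$ independent of the $p_i$. Hence there is $C_2$ such that

$$
\min_ip_i\ge C_2n^{-1/3}\quad\Longrightarrow\quad\sup_\theta\mathbb E_\theta R_n\ge\frac{\sqrt n}{2C_1}\sum_i4^i\sqrt{p_i}. \tag{21}
$$

It remains to choose the masses.

- If $\alpha>4$, use the single index $i_0$, with $p_{i_0}=\varepsilon_02^{-\alpha i_0}$. The bound has order $\sqrt n$.
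- If $\alpha=4$, use the indices $i_0\le i\le\frac1{16}\log_2n$, say $M$ of them, with $p_i=\varepsilon_016^{-i}/M$. Then $p_i\ge\varepsilon_0n^{-1/4}/M$, and the sum in (21) equals $\sqrt{\varepsilon_0M}$.
- If $1\le\alpha<4$, use one mass $p_i=C_2n^{-1/3}$, at the largest $i$ with $p_i2^{\alpha i}\le\varepsilon_0$. Then $4^i\ge n^{2/(3\alpha)}/C$, and the bound has order $n^{1/3+2/(3\alpha)}$.

In each case (21) applies for large $n$ and gives $r_\alpha(n)/C$. The noise (17) is i.i.d. when $c_k$ is constant. ∎

### 4.4 Proof of Theorem 4

*Part (ii).* Apply Lemma 4 with $\Psi_0$ the law of $1-w_1/c$, which has mean one. Choose intervals $J_i$ whose closures lie in $\{0<\Psi_0<1\}\setminus\{y^*/c\}$. Take trapezoidal $\varphi_i$ and $\rho_i=\rho$.

The density of $\Psi_0$ is bounded below on these intervals, so the $\Psi_\theta$ are distribution functions for small $\rho$. They converge to $\Psi_0$ in total variation as $\rho\to0$ and agree with it outside a fixed compact set. Hence all systems $\theta$ lie in $\mathcal U_\varepsilon$ for small $\rho$.

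Divide (19) by $\sqrt n$, let $n\to\infty$, and then let $\rho\to0$. The lower limit in (ii) is at least

$$
2|y^*|\sum_ih_i\,\inf_{J_i}|cq-y^*|\,\inf_{J_i}\sqrt{\Psi_0(1-\Psi_0)} .
$$

Let $h_i$ tend to the length of $J_i$, and then refine and enlarge the family of intervals. The sums tend to $2|y^*|\int|cq-y^*|\sqrt{\Psi_0(1-\Psi_0)}\,dq$. The substitution $x=c(1-q)$ turns this into $\Gamma(F)$.

*Part (i).* We first build a controller for a fixed $K$, and put $\alpha=4+1/K$. The class $\mathcal C_K$ is compact under convergence of coefficients and weak convergence of laws. All bounds below are uniform on it, and $n$ is large.

Put $\gamma=G(1)$. Let $\Psi$ be the distribution function of $(c-w_1)/\gamma$, and let $\nu=c/\gamma$ be its mean. The ideal constant input is $u^*=y^*\nu/c$.

*Step 1: sweeps.* A sweep uses levels $-L=q_0<\dots<q_m\le L$, with gaps at most $\Delta\in[1/n,1]$ and $q_m\ge L-\Delta$. It holds $q_0$ for $\lceil\log^2n\rceil$ steps and then applies $q_1,\dots,q_m$, one step each.

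All inputs below are $O(n^{1/12})$. By the exponential decay of the impulse response, the output following $q_l$ is $\gamma q_l+O(\Delta)$. Let $\tilde s_l$ be the resulting bit, complemented if $\gamma<0$. Given the earlier data, these bits are independent, with means

$$
\Psi(q_l-C\Delta)\le p_l\le\Psi(q_l+C\Delta).
$$

Consequently the estimator $\hat\nu=q_0+\sum_l(q_l-q_{l-1})(1-\tilde s_l)$ satisfies, conditionally on the earlier data,

$$
|\mathbb E\hat\nu-\nu|\le C(\Delta+L^{1-\alpha}),\qquad\operatorname{Var}\hat\nu=\sum_l(q_l-q_{l-1})^2p_l(1-p_l). \tag{22}
$$

*Step 2: a pilot sweep.* Put $N=\lfloor n^{1/16}\rfloor$, and sweep $[-N,N]$ with equal gaps $N^{-3}$. This costs $O(N^6)=o(\sqrt n)$.

The majority of the last $N^2$ raw bits gives the sign of $\gamma$, except with probability $Ce^{-N^2/C}$. Since $R_n=O(n^2)$ always, that event is negligible, and we may compute as if the sign were known.

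Let $\hat u=y^*\hat\nu/c$. Let $\hat\Psi(u)$ be the average of the $\tilde s_l$ with $q_l\in[u,u+1/N]$, or zero if there are none. By (22), $\hat u-u^*\to0$ in probability.

*Step 3: the main sweep.* Put $\bar f(u)=(1+|u|)^{-3}\log^{-2}(2+|u|)$. Let $f(u)$ be the projection of

$$
\Big|\frac{y^*}c\Big|\frac{\sqrt{\hat\Psi(u)(1-\hat\Psi(u))}}{|u-\hat u|} \tag{23}
$$

onto $[\bar f(u)/K,K\bar f(u)]$. Sweep with $L=n^{1/12}/\log n$ and with levels determined by

$$
\sqrt n\int_{q_{l-1}}^{q_l}f=1 .
$$

We can take $\Delta=K/(\sqrt n\,\bar f(L))=o(n^{-1/4})$. Since $\alpha>4$, also $L^{1-\alpha}=o(n^{-1/4})$. The bias in (22) is therefore $o(n^{-1/4})$.

After this sweep, apply the constant input $y^*\hat\nu/c$, using the new estimate. The resulting error is $\gamma(y^*/c)(\hat\nu-\nu)$ plus a transient of $\ell^2$ norm $O(n^{1/12})$. The initial holds cost $o(\sqrt n)$.

Write $p(u)=p_l$ on $(q_{l-1},q_l]$. By the Cauchy–Schwarz inequality,

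$$
\sqrt n\,(q_l-q_{l-1})^2\le\int_{q_{l-1}}^{q_l}\frac{du}{f(u)} .
$$

Adding the cost of the sweep and the cost after it gives

$$
\frac{\mathbb ER_n}{\sqrt n}\le\gamma^2\,\mathbb E\int_{q_0}^{q_m}\Big[(|u-u^*|+C\Delta)^2f+\Big(\frac{y^*}c\Big)^2\frac{p(1-p)}f\Big]du+o(1). \tag{24}
$$

The integrand is at most $C[(1+u^2)\bar f(u)+(1+|u|)^{-\alpha}/\bar f(u)]$, which is integrable because $\alpha>4$.

*Step 4: passage to the limit.* Define $f_K$ in the same way as $f$, with $\Psi,u^*$ in place of $\hat\Psi,\hat u$, and put

$$
\Gamma_K=\gamma^2\int\Big[(u-u^*)^2f_K+\Big(\frac{y^*}c\Big)^2\frac{\Psi(1-\Psi)}{f_K}\Big]du .
$$

By dominated convergence, $\Gamma_K$ and $\Gamma$ are continuous on every class $\mathcal C_{K'}$.

Take any convergent sequence in $\mathcal C_K$, with horizons tending to infinity. At each continuity point of the limiting $\Psi$, both $\hat\Psi(u)$ and $p(u)$ converge to $\Psi(u)$ in probability. Dominated convergence shows that the right side of (24) tends to $\Gamma_K$ evaluated at the limit. By compactness, there is $n_K$ such that

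$$
\mathbb ER_n/\sqrt n\le\Gamma_K+1/K\qquad\text{on }\mathcal C_K,\quad n\ge n_K .
$$

For almost every $u$, the value $f_K(u)$ minimizes the integrand of $\Gamma_K$ over $[\bar f(u)/K,K\bar f(u)]$. As $K\to\infty$, therefore, $\Gamma_K$ decreases to

$$
2\gamma^2\Big|\frac{y^*}c\Big|\int|u-u^*|\sqrt{\Psi(1-\Psi)}\,du=\Gamma(F),
$$

where we substituted $x=c-\gamma u$. By Dini's theorem, the convergence is uniform on every $\mathcal C_{K'}$.

Finally, take $n_K$ strictly increasing. At horizon $n$, use the controller for the largest $K$ with $n_K\le n$. Since the classes $\mathcal C_K$ are nested, this proves (i). ∎

## 5. An example

Take the threshold $c=0.8$ and the set-point $y^*=1/3$ used in the first experiment of [6], and any plant satisfying Assumption 1.

If the noise is known only to be a martingale difference sequence with bounded conditional variance, Theorems 2 and 3 show that the minimax regret has order $n^{2/3}$. A bounded conditional third moment lowers this to $n^{5/9}$, and a fifth moment to $\sqrt n$.

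Now let the noise be i.i.d. and uniform on $[-a,a]$, with $0<a\le7/15$. Then $\sqrt{F(1-F)}=\sqrt{a^2-x^2}/(2a)$ on $[-a,a]$, and

$$
\Gamma(F)=\frac{\pi a}2\Big|\frac{y^*}c\Big||c-y^*|=\frac{7\pi a}{72}.
$$

The controller of Theorem 4 has expected regret at most $(7\pi a/72+o(1))\sqrt n$, although it knows neither the plant nor that the noise is uniform. No controller has a smaller constant throughout a neighborhood of this system. By (23), the optimal sweep spends more time where the sensor reading is uncertain and less where the output is far from the set-point.

## 6. Concluding remarks

For stable minimum-phase systems with deterministic thresholds bounded away from zero, a binary sensor supports asymptotically optimal tracking under the martingale noise model of classical adaptive control. The controller must randomize, and the order of its regret is determined by the tails of the noise, with a change of regime at the fourth moment.

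Several questions remain. We have not determined whether an iterated logarithm is unavoidable when $\alpha<4$ is unknown. The exact constant is established only for set-point regulation with a known horizon and i.i.d. noise. The model fit in Section 3.2 is a nonconvex problem, and a recursive replacement with the same rate would be useful. Colored noise is not covered by our analysis.

## Appendix

**Lemma 5** (Azuma–Hoeffding [19]). *If $x_1,\dots,x_m$ are martingale differences with $|x_l|\le b$, then $\mathbb P(|\sum x_l|\ge t)\le2e^{-t^2/(2mb^2)}$. In particular, $\|\sum x_l\|_{L^4}\le Cb\sqrt m$.*

The next lemma is a standard exponential supermartingale estimate.

**Lemma 6.** *Let $\{\mathcal H_l\}$ be a filtration with conditional expectations $\mathbb E_l$. For $1\le l\le m$, let $z_l$ be $\mathcal H_{l+1}$-measurable with $|z_l|\le3$, and let $\chi_l$ be $\mathcal H_l$-measurable with $|\chi_l|\le1$. Put*

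$$
M=\sum_l\chi_l(z_l-\mathbb E_lz_l),\qquad V=\sum_l\mathbb E_lz_l^2,\qquad\mathcal A=\Big\{\sum_lz_l^2\le1\Big\}.
$$

*Then $\mathbb E[e^{|M|/6}I(\mathcal A)]\le3$ and $\mathbb E[e^{V/18}I(\mathcal A)]\le2$.*

*Proof.* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Taking $x=\pm\chi_lz_l/6$ gives $\mathbb E_le^{x-\mathbb E_lx-x^2}\le1$. Iterating,

$$
\mathbb E\exp\Big(\pm\frac M6-\frac1{36}\sum_lz_l^2\Big)\le1 .
$$

The first expectation is therefore at most $2e^{1/36}<3$.

For $0\le x\le1$ we have $e^{-x}\le1-x/2$. Taking $x=z_l^2/9$ and iterating gives $\mathbb E\exp(V/18-\sum z_l^2/9)\le1$. The second expectation is therefore at most $e^{1/9}<2$. ∎
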